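\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\cmin}{c_{\min}}
\newcommand{\cmax}{c_{\max}}
\newcommand{\vmin}{v_{\min}}
\newcommand{\vmax}{v_{\max}}

\begin{document}

\title{A Square-Root Law for the Safety of Nonholonomic Robots Against Many Weakly Maneuvering Obstacles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A safety certificate protects a robot only while it can be enforced, which is hard to ensure when several obstacles maneuver and the robot's speed is limited. The adversarial certificate of Sah, Banday and Keshavan is proved feasible for one obstacle on the boundary of its safe set. Its safety guarantee assumes feasibility, the speed limits and a clearance property along the trajectory. For the same kinematic bicycle, we construct a certificate and a filter that need none of these assumptions. Suppose that the obstacles are fully observed in the open plane and that their acceleration bound $\kappa$ is at most a small absolute fraction of the robot's authority. The filter then respects all input and speed limits and forever avoids a constant times $(\vmax-\vmin)/\sqrt{\kappa R}$ obstacles of arbitrary speed, where $R$ is the safety radius $r$ plus the rear-axle distance. Conversely, for fixed speed and acceleration limits and a rear-axle distance of at most $r/2$, $r^{-1/2}\operatorname{polylog}(1/r)$ maneuvering obstacles that are three times as fast as the robot defeat every controller from every state. Where both results apply, the best possible clearance from $N$ obstacles is therefore $N^{-2+o(1)}$. The constants are far too conservative for direct use, so these results are scaling laws.
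\end{abstract}

\section{Introduction}

A robot that accelerates harder than an obstacle can dodge it. With many obstacles this reasoning breaks down, because the dodges compete for the same actuators and together they can exhaust the robot's speed range. This paper asks how many maneuvering obstacles a given robot can handle.

Control barrier functions (CBFs)~\cite{ames} enforce safety through constraints on the input. For nonholonomic vehicles, recent certificates are built from the relative velocity in the line-of-sight (LoS) frame~\cite{park}. Kashiri and Yaz{\i}c{\i}o\u{g}lu~\cite{kashiri} prove feasibility and invariance for the bicycle against one obstacle of constant velocity. Trende and \"Ogren~\cite{trende} find the maximal invariant set of a Dubins car against a uniformly moving half-plane. Several constraints can be composed~\cite{breeden,molnar}, but joint feasibility then needs a separate argument.

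The closest work is that of Sah, Banday and Keshavan~\cite{sah}, who let the obstacle maneuver with capability $\kappa$ and compare $\kappa$ with the robot's authority $\cmin$. Their main theorem is conditional, as reviewed in Section~\ref{sec:review}. They identify feasibility for several obstacles, and controllers that guarantee safety and feasibility together, as unresolved.

Differential games offer guarantees against many adversaries. Classical evasion theory excludes exact coincidence of positions~\cite{mns}. A faster evader without inertia escapes any finite number of pursuers~\cite{chern,abrahamsen}, by constructions that spend one length scale per pursuer. Velocity obstacle sets~\cite{wu} certify an infinite horizon when one velocity escapes every reachable set, which requires a speed advantage. In the other direction, a chain of faster cars can confine an agile evader~\cite{bopardikar}. We know of no published result that determines the order of the clearance available to an acceleration-limited robot among $N$ faster obstacles.

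We determine this order when $\kappa/\cmin$ is small. The idea is to budget time. A single dodge takes time of order $\sqrt{R/\kappa}$, and the speed range is used up in time of order $(\vmax-\vmin)/\kappa$. The ratio of these two times is the number of obstacles that can be handled, up to logarithmic factors. Our contributions are as follows.

\begin{enumerate}
\item We introduce a certificate that ranks the obstacles by a LoS time to contact, and a filter that passes the nominal input while the certificate holds.
\item For $\kappa/\cmin$ below an absolute constant, we prove feasibility, compliance with the speed limits and safety for all time against order $(\vmax-\vmin)/\sqrt{\kappa R}$ obstacles of any speed (Theorem~\ref{thm:main}).
\item For obstacles three times as fast as the robot, and a safety radius larger than the rear-axle distance, we prove a converse that covers all controllers (Theorem~\ref{thm:conv}). For fixed speed and acceleration limits it matches up to a power of a logarithm (Corollary~\ref{cor:law}).
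\end{enumerate}

Several ingredients are borrowed. Counting threats scale by scale is inspired by the fast-robber strategy of Balister et al.~\cite{bbns}, and the certificate resembles the earliest-due-date test in scheduling. Certifying a set to which the state returns follows the idea of recurrent barrier functions~\cite{liu}. The covering and square-function arguments are standard in harmonic analysis~\cite{stein}. All the estimates we need are proved below.

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:filter} constructs the certificate and the filter. Section~\ref{sec:valid} proves the safety guarantee, Section~\ref{sec:conv} proves the converse, and Section~\ref{sec:conc} concludes.

\section{Background and Problem Statement}
\label{sec:problem}

\subsection{Kinematic Bicycle Model}

We use the model of~\cite{sah}. The robot has position $p\in\mathbb R^2$, heading $\theta$ and speed $v$. With $\hat e=(\cos\theta,\sin\theta)$,
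\begin{equation}
\dot p=v\hat e+v\beta\hat e^{\perp},\qquad
\dot\theta=v\beta/\ell_r,\qquad \dot v=a .
\end{equation}
The inputs lie in $\mathcal U=\{|a|\le a_{\max},\ |\beta|\le\beta_{\max}\}$. The controller must also enforce $v\in[\vmin,\vmax]$, where $0<\vmin<\vmax$.

The slip term vanishes at the rear axle $q=p-\ell_r\hat e$:
\begin{equation}
\dot q=v\hat e,\qquad
\ddot q=a\hat e+\frac{v^2\beta}{\ell_r}\hat e^{\perp}=:u .
\label{eq:axle}
\end{equation}
Define
\begin{align*}
\cmin&=\min\{a_{\max},\ \vmin^2\beta_{\max}/\ell_r\},\\
\cmax&=\bigl(a_{\max}^2+(\vmax^2\beta_{\max}/\ell_r)^2\bigr)^{1/2}.
\end{align*}
Within the speed limits, every input in $\mathcal U$ gives $\|u\|\le\cmax$. Every $u$ with $\|u\|\le\cmin$ is produced by the admissible input $a=u\cdot\hat e$, $\beta=\ell_r\,u\cdot\hat e^\perp/v^2$.

\subsection{Obstacle Capability and Viable States}

There are $N$ obstacles with positions $y_1,\dots,y_N$. As in~\cite{sah}, each is a unicycle with speed in $[0,W]$, longitudinal acceleration at most $A$ in magnitude and turning rate at most $\Omega$ in magnitude. Hence
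\begin{equation}
\|\ddot y_j\|\le\kappa:=A+W\Omega .
\label{eq:kappa}
\end{equation}
Sections~\ref{sec:filter} and~\ref{sec:valid} use only the bound $\|\ddot y_j\|\le\kappa$.

A collision is the event $\|p-y_j\|<r$. Put $z_j=y_j-q$ and $R=r+\ell_r$. Then $\|z_j\|>R$ implies $\|p-y_j\|>r$.

\begin{assumption}
\label{as:obs}
The workspace is the whole plane. The robot observes the current positions and velocities of all obstacles. The obstacles may cooperate and may overlap one another.
\end{assumption}

\begin{definition}
A joint state is \emph{viable} if some causal controller, started there, respects the input and speed limits and avoids collision for all time against all obstacle inputs.
\end{definition}

\subsection{Review of the Adversarial Parabolic Guarantee}
\label{sec:review}

Theorem~10 of~\cite{sah} requires $\kappa<\cmin$, with a margin that covers drift and slip. For one obstacle, it shows that the safety program is feasible on the boundary of the safe set within an engagement envelope. It concludes safety under four further hypotheses:
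\begin{enumerate}
\item the program stays feasible along the trajectory;
\item the state stays in the envelope;
\item the speed stays within its limits;
\item nonnegativity of the nominal barrier implies clearance.
\end{enumerate}

\begin{remark}
\label{rem:brake}
If the speed limits are taken for granted, a single obstacle is easy for every $\kappa<\cmin$. With $\rho=\|z_1\|$, take the known braking barrier~\cite{wang}
\[
b=\rho-R-\frac{\max\{0,-\dot\rho\}^2}{2(\cmin-\kappa)} .
\]
The input $u=-\cmin z_1/\rho$ gives $\ddot\rho\ge\cmin-\kappa$, and so $\dot b\ge0$ throughout $\{b\ge0\}$. The real difficulties are the speed limits and the case $N>1$.
\end{remark}

\section{The Deadline Certificate and Its Filter}
\label{sec:filter}

\subsection{Deadlines}

Fix $\eta=10^{-11}$ and a design acceleration $c>0$ with $\kappa\le\eta^2c$ and $c\le\cmin$. The filter makes decisions with period $\Delta=\sqrt{R/c}/\eta$.

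\begin{definition}[Deadline certificate]
The \emph{deadline} of obstacle $j$ is
\begin{equation}
T_j=\min\{s\ge0:\ \|z_j+s\dot z_j\|\le R+cs^2\}.
\end{equation}
Let $T_{(1)}\le\dots\le T_{(N)}$ be the sorted deadlines, and put $T_{(m)}=\infty$ for $m>N$. The certificate is
\begin{equation}
h=\min_{1\le m\le N}\bigl(T_{(m)}-4m\Delta\bigr).
\end{equation}
\end{definition}

Note that $T_j>0$ exactly when $\|z_j\|>R$. In that case $T_j$ is the first positive root of a quartic whose coefficients depend on the range and on the LoS components of $\dot z_j$. Also, $h\ge0$ whenever the obstacles can be numbered so that
\[
\|z_m\|>R+4m\Delta\|\dot z_m\|+16cm^2\Delta^2\quad\text{for all }m .
\]

Until Theorem~\ref{thm:main} we measure time in units of $\Delta$ and length in units of $c\Delta^2$. Thus
\begin{equation}
c=\Delta=1,\qquad R=\eta^2,\qquad \kappa\le\eta^2 .
\label{eq:units}
\end{equation}

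\begin{lemma}
\label{lem:rate}
If $\|u\|\le1$ on $[t,t+d]$, then $T_j(t+d)\ge T_j(t)-d$. The same inequality holds for each $T_{(m)}$ and for $h$.
\end{lemma}

\begin{proof}
Let $s=T_j(t+d)$. Since $\|\ddot z_j\|\le2$, the vectors $z_j(t+d)+s\dot z_j(t+d)$ and $z_j(t)+(s+d)\dot z_j(t)$ differ by at most $2sd+d^2$. The second therefore has norm at most $R+(s+d)^2$, so $T_j(t)\le s+d$. Sorting and taking minima preserve the inequality.
\end{proof}

\subsection{Evasive Plans}

An \emph{intervention} is a maximal run of steps $[t,t+1)$, with $t$ an integer, that begin with $h(t)<0$. At its start we fix the unit vector $n=\hat e$ if $v\le(\vmin+\vmax)/2$, and $n=-\hat e$ otherwise. All inputs during the intervention will satisfy
\begin{equation}
\|u-\tfrac34n\|\le\tfrac14,\quad\text{hence}\quad
\|u\|\le1,\quad n\cdot u\ge\tfrac12 .
\label{eq:cone}
\end{equation}
This steady push protects the speed limits and keeps any obstacle from lingering near the robot.

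A \emph{plan} is a reference trajectory created during an intervention. When we discuss one plan, we measure time from its creation. For $k\ge0$, its $k$-th \emph{window} $I_k$ and \emph{horizon} $H_k$ are given by
\[
S_k=2^k,\qquad I_k=[S_k-1,\,2S_k-1),\qquad H_k=\eta S_k .
\]
The reference $\bar q$ starts from the robot's position $q(0)$ and velocity $\dot q(0)$, and obeys
\[
\ddot{\bar q}=\tfrac34n+\xi_k\ \text{ on }I_k,\qquad \|\xi_k\|\le\tfrac18 .
\]
Let $\bar q_k$ be the parabola that agrees with $\bar q$ on $I_k$. Let $\hat y_j(t)=y_j(0)+t\dot y_j(0)$ be the straight-line prediction of obstacle $j$. Put $J_0=\emptyset$. For $k\ge1$, let $J_k$ be the set of obstacles $j$ such that
\begin{equation}
\|\hat y_j(t)-\bar q_k(t)\|\le8H_k^2
\ \text{ for some }t\in[S_k-1,3S_k-1].
\label{eq:Jk}
\end{equation}
These are the obstacles that the plan fails to clear in window $k$. A good plan leaves few of them.

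\begin{lemma}
\label{lem:thin}
Let $N_k=\#\{j:T_j(0)\le3S_k\}$. From the state at time $0$, the vectors $\xi_k$ can be chosen so that $|J_k|\le4\cdot10^6\eta^2N_k$ for every $k$.
\end{lemma}

The proof is in the Appendix. Every plan is chosen in this way. When it is in control during $I_k$, it applies
\begin{equation}
u=\ddot{\bar q}-\operatorname{sat}\bigl((q-\bar q)/H_k^2\bigr),
\label{eq:track}
\end{equation}
where $\operatorname{sat}$ is the projection onto the disc of radius $1/8$. This input satisfies~\eqref{eq:cone}.

\subsection{The Control Cycle}

The obstacles that a plan fails to clear are handed to a younger plan. A plan is \emph{crowded} at an integer time $t\in I_k$ if
\begin{equation}
T_{(m)}(t)<4m\le H_k\quad\text{for some }m\ge1 .
\label{eq:crowded}
\end{equation}
The filter stores a chain of plans: a root, its child, and so on. At each integer time $t$ it acts as follows.

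\begin{enumerate}
\item If $h\ge0$, delete all plans. On $[t,t+1)$, apply any input in $\mathcal U$ that respects the speed limits and guarantees $h\ge-1$. Skip the remaining steps.
\item If $h<0$ and no plan exists, fix $n$ and create a root.
\item Starting at the root, pass to the child as long as the current plan is crowded. Create the child if it is missing.
\item Call the first uncrowded plan the \emph{leader}. Delete its descendants and apply its input~\eqref{eq:track} on $[t,t+1)$.
\end{enumerate}

By Lemma~\ref{lem:rate}, step 1 accepts every nominal input with $\|u\|\le1$ that respects the speed limits. In particular, it accepts $u=0$. Step 3 terminates because a new plan has $H_0<4$ and is not crowded.

\section{Validity of the Certificate}
\label{sec:valid}

We analyze an intervention for the double integrator $\ddot q=u$, whose closed loop is always well defined. The proof of Theorem~\ref{thm:main} shows that the speed stays within its limits, so that the bicycle realizes the same motion.

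\subsection{Counting the Crowded Times}

The first lemma says that each obstacle costs a bounded amount of time, however many scales are involved.

\begin{lemma}
\label{lem:cover}
Let $\mathcal T$ be a finite set of decision times of one intervention, and let $J$ be a set of obstacles. Suppose that for each $t\in\mathcal T$ there is an integer $m_t\ge1$ such that at least $m_t$ obstacles $j\in J$ have $T_j(t)<4m_t$. Then $|\mathcal T|\le220|J|$.
\end{lemma}

\begin{proof}
Consider $z_j$ from the start of the intervention until time $\max\mathcal T$, and continue it afterwards with $\ddot z_j=-\frac34n$. This changes no deadline at a time in $\mathcal T$. By~\eqref{eq:cone}, we have $\|\ddot z_j\|\le2$, and $f_j=n\cdot z_j$ satisfies $\ddot f_j\le-1/4$.

Split the time axis at the maximum of $f_j$ into at most two closed intervals on which $f_j$ is monotone. On each, \emph{mark} the point where $|f_j|$ is smallest. Two points $t',t''$ of the same interval satisfy
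\[
|f_j(t')-f_j(t'')|\ge(t'-t'')^2/8 .
\]

Suppose that $s=T_j(t)<4m$. Then
\[
|f_j(t+s)|\le R+2s^2\le33m^2 .
\]
The mark $t'$ in the interval containing $t+s$ also has $|f_j(t')|\le33m^2$. Hence $(t+s-t')^2\le528m^2$, which gives $|t-t'|\le27m$.

For each $t\in\mathcal T$, the interval $[t-27m_t,t+27m_t]$ thus contains at least $m_t$ marks of obstacles in $J$, counted with multiplicity. It contains at most $55m_t$ integers. Take a minimal subfamily of these intervals that covers $\mathcal T$. No point lies in three of its members, and there are at most $2|J|$ marks. The sum of $m_t$ over the subfamily is therefore at most $4|J|$, and $|\mathcal T|\le220|J|$.
\end{proof}

\subsection{Tracking a Plan Through Interruptions}

Call a plan \emph{sound} if, for every window $I_k$ that it lives to enter, the deadlines at its creation satisfy
\begin{equation}
T_{(m)}(0)\ge3m\quad\text{for all }m\le S_k+1 .
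\label{eq:sound}
\end{equation}
This implies $N_k\le S_k$, so Lemma~\ref{lem:thin} gives
\begin{equation}
220|J_k|\le10^9\eta^2S_k=H_k/100 .
\label{eq:few}
\end{equation}
Write $\epsilon=q-\bar q$ for the tracking error, and on $I_k$ put
\[
E=\bigl(\|\dot\epsilon\|^2+\|\epsilon\|^2/H_k^2\bigr)^{1/2}.
\]

\begin{lemma}
\label{lem:track}
During the life of a sound plan, the following hold in each window $I_k$, whatever its descendants do.
\begin{enumerate}
\item[(a)] $E(t)\le H_k/8$.
\item[(b)] If $T_j(t)\le H_k$, then $j\in J_k$.
\item[(c)] The plan is crowded at no more than $H_k/100$ decision times.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{(a) at time $t$ implies (b) at time $t$.} For $k=0$, Lemma~\ref{lem:rate} and~\eqref{eq:sound} give $T_j(t)\ge2>H_0$, so there is nothing to prove. Let $k\ge1$ and $s=T_j(t)\le H_k$. Then $t+s\in[S_k-1,3S_k-1]$. By~\eqref{eq:units}, the definition of $T_j$ and (a),
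\begin{align*}
\|\hat y_j(t+s)-y_j(t)-s\dot y_j(t)\|&\le\tfrac12\kappa(t+s)^2\le\tfrac92H_k^2,\\
\|z_j(t)+s\dot z_j(t)\|&\le R+s^2\le2H_k^2,\\
\|\epsilon(t)+s\dot\epsilon(t)\|&\le\tfrac14H_k^2,\\
\|\bar q(t)+s\dot{\bar q}(t)-\bar q_k(t+s)\|&\le\tfrac12H_k^2 .
\end{align*}
The four vectors on the left add up to $\hat y_j(t+s)-\bar q_k(t+s)$. Its norm is therefore at most $8H_k^2$, and $j\in J_k$.

\emph{(b) implies (c).} At a crowded time, the $m$ obstacles in~\eqref{eq:crowded} belong to $J_k$ by (b). Lemma~\ref{lem:cover} and~\eqref{eq:few} then give (c). The same argument applies to any initial part of the plan's life on which (b) holds.

\emph{Proof of (a).} Initially $E=0$. Inside a window, $E$ is continuous and
\[
\dot E\le\|\ddot\epsilon+\epsilon/H_k^2\| .
\]
At the start of a new window, $E$ can only jump down. While (a) holds we have $\|\epsilon\|/H_k^2\le1/8$. So when the plan is the leader, \eqref{eq:track} is unsaturated and $E$ does not grow. On every other step the plan is crowded, and~\eqref{eq:cone} gives $\|\ddot\epsilon\|\le3/8$, so $\dot E\le1/2$.

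Suppose that (a) holds at all times before some $t\in I_k$. By the two implications above, (c) holds before $t$. Hence
\[
E(t)\le\frac12\sum_{i\le k}\frac{H_i}{100}\le\frac{H_k}{100}<\frac{H_k}{8}.
\]
So (a) persists beyond $t$, and it can never fail.
\end{proof}

\subsection{Inheritance of Soundness}

\begin{lemma}
\label{lem:child}
Every child of a sound plan is sound.
\end{lemma}

\begin{proof}
Let the child be created at a time $t$ in the parent's window $I_k$. The parent is crowded at $t$, so it existed at time $t-1$. It had no child after that decision, so it was the leader and was not crowded. Its horizon was then at least $H_k/2$. Hence $T_{(m)}(t-1)\ge4m$ for $m\le H_k/8$, and Lemma~\ref{lem:rate} gives
\begin{equation}
T_{(m)}(t)\ge3m\quad\text{for }m\le H_k/8 .
\label{eq:inherit}
\end{equation}

The child lives only through consecutive steps at which the parent is crowded. By Lemma~\ref{lem:track}(c), the windows $I_k$ and $I_{k+1}$ contain at most $3H_k/100$ such steps in total. This is less than the length of $I_{k+1}$, so the child cannot survive that window. It therefore lives for at most $3H_k/100$ steps.

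The child's own window $I_i$ begins with its $S_i$-th step. If it enters that window, then
\[
S_i+1\le2S_i\le6H_k/100\le H_k/8 .
\]
Thus~\eqref{eq:inherit} implies~\eqref{eq:sound} for the child.
\end{proof}

\subsection{Sufficient Condition for Safety}

We state the main theorem in physical units.

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{as:obs} hold, let $\eta=10^{-11}$, and suppose that $c>0$ satisfies
\begin{equation}
\boxed{\ \frac{\kappa}{\eta^2}\le c\le\cmin,\qquad
N\sqrt{cR}\le\frac{\eta\,(\vmax-\vmin)}{440}\ }
\label{eq:main}
\end{equation}
Start from any state with $h\ge0$ and $v\in[\vmin,\vmax]$. For all obstacle motions with $\|\ddot y_j\|\le\kappa$, at any speeds, the filter has the following properties.
\begin{enumerate}
\item[(i)] \emph{Feasibility.} At all times it returns an input in $\mathcal U$, and $v\in[\vmin,\vmax]$.
\item[(ii)] \emph{Safety.} $\|p(t)-y_j(t)\|>r$ for all $j$ and all $t\ge0$.
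\item[(iii)] \emph{Recurrence.} Each intervention lasts at most $220N\Delta$ and ends in a state with $h\ge0$.
\end{enumerate}
In particular, every such initial state is viable.
\end{theorem}

\begin{proof}
Use the units~\eqref{eq:units}. With $\nu=(\vmax-\vmin)/2$, the second condition in~\eqref{eq:main} reads $220N\le\nu$.

Outside interventions, step 1 keeps the input and the speed admissible. It also keeps $h\ge-1$, so $T_{(1)}\ge3$ and no collision occurs. It remains to treat an intervention that starts with an admissible speed and with $h\ge-1$.

\emph{(iii)} At each decision time of the intervention, $T_{(m)}<4m$ for some $m$. Apply Lemma~\ref{lem:cover} with $J$ the set of all obstacles. It shows that there are at most $220N$ such times.

\emph{(i)} Let the intervention start at time $0$. Put $\bar V=\frac12(\vmin+\vmax)\hat e(0)$. By the choice of $n$, we have $\bar V-\dot q(0)=dn$ with $0\le d\le\nu$. By~\eqref{eq:cone}, $\dot q(t)=\dot q(0)+t\bar u$ for some $\bar u$ with $\|\bar u\|\le1$ and $n\cdot\bar u\ge1/2$. Since $t\le220N\le\nu$,
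\[
\|\dot q(t)-\bar V\|^2\le d^2-dt+t^2\le\max\{d,t\}^2\le\nu^2 .
\]
Hence $\|\dot q(t)\|\in[\vmin,\vmax]$. Because $\|u\|\le c\le\cmin$, the bicycle realizes $u$ through~\eqref{eq:axle} with an input in $\mathcal U$.

\emph{(ii)} When the root is created, $T_{(m)}\ge4m-1\ge3m$ for all $m$, so the root is sound. By Lemma~\ref{lem:child} and induction along the chain, every plan is sound.

Consider one step, and let $I_k$ be the current window of its leader. If $H_k\ge4$, then $T_{(1)}\ge4$ at the start of the step, because the leader is not crowded. Lemma~\ref{lem:rate} keeps $T_{(1)}\ge3$ during the step. If $H_k<4$, then~\eqref{eq:few} forces $J_k=\emptyset$, and Lemma~\ref{lem:track}(b) gives $T_{(1)}>H_k$ during the step. In both cases all deadlines are positive, so $\|z_j\|>R$ for every $j$.
\end{proof}

\begin{remark}
\label{rem:scope}
Theorem~\ref{thm:main} uses none of the four hypotheses listed in Section~\ref{sec:review}. The clearance in~\cite{sah} corresponds to $\|p-y_j\|\ge\sqrt2\,r$, which is obtained by replacing $r$ with $\sqrt2\,r$.

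The parameter conditions of the two theorems are not nested. We require a far smaller ratio $\kappa/\cmin$, and a radius condition that Remark~\ref{rem:one} shows to be unavoidable. Moreover, the state may leave $\{h\ge0\}$ temporarily. What holds at all times is collision avoidance and the speed limits.
\end{remark}

\section{Necessity of the Square-Root Law}
\label{sec:conv}

A bounded acceleration cannot fluctuate strongly at many time scales at most times. So there is always a moment at which the robot's position is predictable, apart from a few surprises. The obstacles can assign one attacker to each moment and each short list of surprises.

\begin{theorem}
\label{thm:conv}
Let Assumption~\ref{as:obs} hold, and suppose that $A,\Omega>0$, $W\ge3\vmax$ and $r>\ell_r$. Put
\[
\kappa_0=\min\{A,\vmax\Omega\},\qquad
\Lambda=\max\Bigl\{16,\ \frac{\vmax^2}{\kappa_0(r-\ell_r)}\Bigr\}.
\]
If
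\begin{equation}
N\ge10^8\sqrt\Lambda\,\bigl(2\log_2\Lambda\bigr)^{3\cdot10^4(\cmax/\kappa_0)^2},
\label{eq:conv}
\end{equation}
then the obstacles can force a collision from every initial state. Hence no state is viable.
\end{theorem}

\begin{proof}
Choose units in which $\vmax=\kappa_0=1$. Then $A,\Omega\ge1$ and $W\ge3$, and the robot satisfies $\|\dot q\|\le1$ and $\|\ddot q\|\le\cmax$. An obstacle with speed in $[1,3]$ can realize every acceleration vector of norm at most $1$. Since $r-\ell_r\ge1/\Lambda$, it suffices to achieve $\|y_j-q\|<1/\Lambda$.

Let $L\ge0$ be the least integer for which $\delta=2^{-L-3}$ satisfies $\delta\le\Lambda^{-1/2}$. Since $\Lambda\ge16$, we have $1/(2\delta)=2^{L+2}\le\sqrt\Lambda$. Put $s_i=2^i\delta$, so that $s_L=1/8$.

\emph{Labels.} Give each obstacle a label with three parts:
\begin{itemize}
\item an \emph{offset} in the grid $\frac1{200}\mathbb Z^2\cap[-17,17]^2$;
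\item a \emph{target time} $t\in\delta\mathbb Z\cap(\frac12,1]$;
\item a \emph{code} $(\zeta_0,\dots,\zeta_L)\in(\mathbb Z^2)^{L+1}$ whose $\ell_1$ norm is at most $Q=\lfloor3\cdot10^4\cmax^2\rfloor$.
\end{itemize}
There are fewer than $10^8$ offsets and at most $\sqrt\Lambda$ target times. Each code is a sum of $Q$ vectors, each of which is zero or a signed coordinate vector. So there are at most $(4L+5)^Q\le(2\log_2\Lambda)^Q$ codes. By~\eqref{eq:conv}, every label can be used.

\emph{Approach.} The obstacles first come to rest at their offsets from a common center, all with the same heading. They then use identical inputs, so the formation moves by translation.

Suppose the center is at rest at distance $d$ from $q$. The obstacles turn on the spot in time at most $\pi$. They then move the center to the observed position of $q$ and stop, in time at most $d/3+3$. The new distance is at most $d/3+3+\pi$. After finitely many repetitions it is at most $10$.

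The formation now accelerates straight ahead to speed $2$, which takes time $2$. Call the resulting instant time $0$. The center is then within distance $14$ of $q(0)$.

\emph{Attack.} An obstacle with target time $t$ has, at time $t'$, the \emph{aim point} $y(t')+(t-t')\dot y(t')$. A constant acceleration $w$ on $[t-s_i,t-s_i/2]$ shifts the aim point by $\frac38s_i^2w$.

For $i=L,\dots,0$ in turn, the obstacle computes at time $t-s_i$ the guess
\[
g_i=3q(t-s_i)-3q(t-2s_i)+q(t-3s_i)+s_i^2\zeta_i/14 .
\]
It applies on $[t-s_i,t-s_i/2]$ the constant acceleration that moves its aim point to $g_i$, provided that this has norm at most $1$. Otherwise, and at all other times, it coasts. It accelerates for a total time of at most $1/8$, so its speed stays in $[1,3]$.

All decisions are made at discrete times from past positions of the robot. The motion is therefore well defined against any causal controller. We show that one label succeeds.

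\emph{A predictable moment.} Let $B$ be the backward shift by $\delta$, and define
\[
D_i(t)=s_i^{-2}\,(1-B^{2^i})^3q(t).
\]
Then
\begin{equation}
g_i-q(t)=s_i^2\bigl(\zeta_i/14-D_i(t)\bigr).
\label{eq:guess}
\end{equation}
Put $\alpha=\delta^{-2}(1-B)^2q$ at the times $2\delta,3\delta,\dots,1$, and $\alpha=0$ at all other multiples of $\delta$. Each term has norm at most $\cmax$, so $\sum\|\alpha\|^2\le\cmax^2/\delta$. At every target time, with $m=2^i$,
\[
D_i=(1-B^m)\Bigl(\frac1m\sum_{l=0}^{m-1}B^l\Bigr)^{2}\alpha .
\]

At frequency $\vartheta\in[-\pi,\pi]$, this filter has gain at most $\min\{x,20/x^2\}$, where $x=2^i|\vartheta|$. The squared gains with $x\le3$ sum to at most $12$, and those with $x>3$ sum to at most $6$. By Parseval's identity,
\[
\sum_{t}\sum_{i=0}^L\|D_i(t)\|^2\le18\cmax^2/\delta ,
\]
where $t$ runs over the $1/(2\delta)$ target times. Hence some target time $t$ satisfies $\sum_i\|D_i(t)\|^2\le36\cmax^2$.

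\emph{The successful label.} For this $t$, obtain $\zeta_i$ by rounding each coordinate of $14D_i(t)$ to a nearest integer. Rounding at most doubles absolute values, and $|k|\le k^2$ for every integer $k$. So the code has $\ell_1$ norm at most $4\cdot14^2\cdot36\cmax^2$, and it is among the labels. By~\eqref{eq:guess},
\[
\|g_i-q(t)\|\le s_i^2/14\quad\text{for all }i .
\]

The point $q(t)$ lies within distance $17$ of the position that the center would reach by coasting. So some offset gives an initial aim point within $1/(200\sqrt2)<4s_L^2/14$ of $q(t)$.

For the obstacle with this label, the shift required at stage $i$ is at most $(4+1)s_i^2/14<\frac38s_i^2$. Every stage is therefore carried out, and $y(t)=g_0$. Finally, $\|y(t)-q(t)\|\le\delta^2/14<1/\Lambda$.
\end{proof}

\begin{remark}
\label{rem:one}
The approach phase alone shows that one such obstacle forces a collision if $r-\ell_r>10\vmax^2/\kappa_0$. Thus no comparison of $\kappa$ with $\cmin$ can imply safety by itself once the speed limits are enforced.
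\end{remark}

\begin{corollary}
\label{cor:law}
Let Assumption~\ref{as:obs} hold. Fix $a_{\max}$, $\vmin<\vmax$, the curvature limit $\beta_{\max}/\ell_r$, and obstacle bounds $A,\Omega>0$ and $W\ge3\vmax$ with $\kappa\le\eta^2\cmin$. Let $\ell_r\le r/2$, and let $N^*(r)$ be the largest number of obstacles for which a viable state exists. There is a constant $C$, depending only on the fixed quantities, such that for all small $r$
\begin{equation}
C^{-1}r^{-1/2}\le N^*(r)\le r^{-1/2}\bigl(\log(1/r)\bigr)^{C}.
\end{equation}
Equivalently, the largest radius that can be maintained against $N$ obstacles is $N^{-2+o(1)}$.
\end{corollary}

\begin{proof}
The quantities $\cmin$, $\cmax$, $\kappa$ and $\kappa_0$ are fixed, while $R\le3r/2$ and $r-\ell_r\ge r/2$. For the lower bound, apply Theorem~\ref{thm:main} with $c=\kappa/\eta^2$ to a state whose obstacles are distant enough that $h\ge0$. The upper bound follows from Theorem~\ref{thm:conv}.
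\end{proof}

\section{Conclusion}
\label{sec:conc}

For obstacles whose capability is a sufficiently small fraction of the robot's authority, we have given a filter that guarantees feasibility, the speed limits and collision avoidance together. It handles order $(\vmax-\vmin)/\sqrt{\kappa R}$ obstacles. Against faster obstacles, with fixed speed and acceleration limits, no controller improves on the exponent $1/2$.

The results leave three gaps. Our proof needs $\kappa\le10^{-22}\cmin$, and we do not know whether the same exponent holds for all $\kappa<\cmin$. The two bounds differ by a logarithmic factor whose power depends on $\cmax/\kappa_0$. Finally, we have not addressed progress toward a goal, the cost of computing plans, or numerical performance.

\appendices
\section{Construction of the Plans}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
Fix $k\ge1$ and write $S=S_k$.

\emph{Only $N_k$ obstacles can belong to $J_k$.} Suppose that~\eqref{eq:Jk} holds at time $t$. Then $t\ge S/2$. The reference acceleration has norm at most $1$, so
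\[
\|z_j(0)+t\dot z_j(0)\|\le8\eta^2S^2+t^2/2\le t^2 .
\]
Hence $T_j(0)\le t\le3S$, whatever the vectors $\xi_i$ are.

\emph{Each obstacle belongs to $J_k$ with small probability.} Fix every $\xi_i$ except $\xi_{k-1}$, and draw $\xi_{k-1}$ uniformly from the disc of radius $1/8$. Write $t=S-1+xS$ with $x\in[0,2]$. Then
\[
\hat y_j(t)-\bar q_k(t)=S^2\bigl(\Gamma(x)-G(x)\xi_{k-1}\bigr),
\qquad G(x)=\tfrac x2+\tfrac18,
\]
where $\Gamma$ does not depend on $\xi_{k-1}$ and $\|\Gamma''\|\le1$. If $j\in J_k$, then for some $x$
\[
\|\xi_{k-1}-\Gamma(x)/G(x)\|\le\varrho:=64\eta^2
\quad\text{and}\quad
\|\Gamma(x)\|\le\tfrac16 .
\]

If no $x$ has $\|\Gamma(x)\|\le1/6$, the probability is zero. Otherwise, let $[x_1,x_2]$ be the smallest interval containing all such $x$, and let $d\le2$ be its length. On this interval, $\Gamma'$ differs from its mean by at most $d/2$. Therefore
\[
\int_{x_1}^{x_2}\|\Gamma'\|\le\frac13+\frac{d^2}2\le\frac73,
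\qquad
\|\Gamma\|\le\frac16+\frac{d^2}8\le\frac23 .
\]
The function $1/G$ is positive, decreasing and at most $8$. So the curve $\Gamma/G$ on $[x_1,x_2]$ has length at most $8\cdot\frac73+8\cdot\frac23=24$.

The $\varrho$-neighborhood of this curve is covered by at most $24/\varrho+1$ discs of radius $2\varrho$, and so has area at most $100\pi\varrho$. Dividing by the area $\pi/64$ of the disc gives
\[
\Pr(j\in J_k)\le P:=409600\,\eta^2 .
\]

\emph{Successive choice.} For any $\xi_0,\dots,\xi_{k-2}$, the mean of $|J_k|$ over independent uniform $\xi_{k-1}$ and $\xi_k$ is thus at most $PN_k$. We choose $\xi_0,\xi_1,\dots$ in order, so that after $\xi_k$ is chosen
\[
|J_k|\le9PN_k
\quad\text{and}\quad
\mathbb E_{\xi_{k+1}}|J_{k+1}|\le3PN_{k+1}.
\]
The first inequality is trivial for $k=0$. For $k\ge1$, a uniform $\xi_k$ violates it with probability at most $1/3$, by Markov's inequality and the second inequality of the previous stage. It violates the second inequality with probability at most $1/3$, by Markov's inequality and the bound on the mean. A suitable $\xi_k$ therefore exists. Since $9P\le4\cdot10^6\eta^2$, the lemma follows.
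\end{proof}

\end{document}
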